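# Convergence of Naive Q(λ) Is Undecidable Beyond Its Contraction Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naive Q(λ) keeps its eligibility traces after non-greedy actions. It is known to converge for $\lambda<\frac{1-\gamma}{2\gamma}$, and in practice it tolerates much larger values. We ask whether the values it tolerates can be computed from a complete description of the MDP, and prove that they cannot. For every rational λ above the known bound, no algorithm distinguishes finite MDPs on which the tabular operator iteration converges for all trace parameters from those on which it fails for all parameters in $[\lambda,1]$. The contraction bound is therefore exactly the boundary of decidability. When $\gamma^2(1+\lambda^2)>1$, we also prove undecidability for the online algorithm, with sampled episodes and harmonic stepsizes.

## 1 Introduction

An off-policy control method with eligibility traces must decide what to do when the behavior leaves the greedy policy. Watkins's Q(λ) and Retrace [12] cut the trace. The algorithm Q\*(λ) of Harutyunyan et al. [5], called *naive* Q(λ) by Sutton and Barto [14], keeps the trace and lets the current Q-function correct the rewards. Harutyunyan et al. prove convergence when λ is below
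$$\lambda_c=\frac{1-\gamma}{2\gamma}.$$
At $\gamma=0.99$ this is about $0.005$. Their experiments succeed with far larger values, and they locate the highest safe λ for their task by trial.

We ask whether trial can be replaced by computation. The setting is favorable: the MDP is finite and fully known, the Q-function is a table, and the behavior is uniformly random. Nevertheless the answer is no. Any procedure that always returns a safe λ must return values arbitrarily close to $\lambda_c$, or below it, on some MDPs where *every* λ is safe.

Two mechanisms combine to cause this. The Bellman maximum can evaluate any piecewise linear function on differences of state values, at the price of shrinking the signal. Uncut traces amplify oscillating signals as soon as $\lambda>\lambda_c$. Together they let a Q-table run a Turing machine indefinitely.

We begin with background and a state-value form of the operator. We then state the results and prove them, first for the exact iteration and then for the online algorithm. Earlier work is discussed at the end.

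## 2 Preliminaries

An MDP $(\mathcal X,\mathcal A,\gamma,P,r)$ has finitely many states and actions, rational data, and $0<\gamma<1$. A row of $P$ may sum to less than one, in which case the missing mass ends the episode. The behavior policy μ is uniform on $\mathcal A$, and $\|\cdot\|$ is the supremum norm. As in [5], $P^\pi$ is the state-action transition operator of a policy π, $\mathcal T$ is the Bellman optimality operator, and
$$\mathcal R^*_\lambda Q=Q+(I-\lambda\gamma P^\mu)^{-1}(\mathcal TQ-Q).\tag{1}$$
The only fixed point of $\mathcal R^*_\lambda$ is $Q^*$. We call λ *safe* for an MDP if $(\mathcal R^*_\lambda)^kQ_0\to Q^*$ for every real table $Q_0$.

The *online algorithm* is Algorithm 1 of [5]. Episode $k$ starts with the table $Q=Q_k$, a policy $\pi_k$ greedy for it, and a zero trace $e$. At step $t$ it sets
$$e\leftarrow\lambda\gamma e+\mathbf 1_{(x_t,a_t)},\qquad Q\leftarrow Q+\alpha_k\big(r_t+\gamma\mathbb E_{\pi_k}Q(x_{t+1},\cdot)-Q(x_t,a_t)\big)e .$$

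A Turing machine is *mortal* if it halts from every state and every tape content, including tapes with infinitely many non-blank symbols. Hooper [6] proved that mortality is undecidable.

A function is *piecewise linear* (PL) if it is built from rational affine functions by sums, rational multiples, maxima and minima. Every PL function is a difference of two maxima of affine functions. It has *size* at most σ if, in such a representation, all linear coefficients are at most σ in absolute value. Constant terms are unrestricted. Size is subadditive under sums, differences, maxima and minima, because
$$\max(A-C,A'-C')=\max(A+C',A'+C)-(C+C').$$

For $t\ge0$, let $[z]_t$ denote $z$ with each real coordinate clipped to $[-t,t]$. Given rational affine maps $T_i$ on finitely many disjoint compact sets, there is a bounded PL map that agrees with each $T_i$ near its set. It is $\sum_i[T_i]_{R\psi_i}$, with $R$ large and PL bumps $\psi_i$ of disjoint supports. For the explicit sets used below, the bumps can be computed as maxima of truncated pyramids on a fine grid.

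## 3 The Return Operator on State Values

Let $W$ be the state transition matrix under μ, and let $\mathcal BV=\max_a(r+\gamma PV)$. Write $\mathbb E_\mu Q$ for the average of $Q$ over actions.

The table $Q'=\mathcal R^*_\lambda Q$ satisfies $Q'=\mathcal TQ+\lambda\gamma P^\mu(Q'-Q)$. Hence $Q'=r+\gamma PU$ with $U=\max_aQ+\lambda\mathbb E_\mu(Q'-Q)$. Solving for $U$ gives
$$\mathcal R^*_\lambda Q=r+\gamma P\,\mathcal UQ,\qquad \mathcal UQ:=(I-\lambda\gamma W)^{-1}\big[\max_aQ+\lambda\mathbb E_\mu(r-Q)\big].\tag{2}$$
On tables of this form,
$$\mathcal U(r+\gamma PV)=\mathcal SV:=V+(I-\lambda\gamma W)^{-1}(\mathcal BV-V).\tag{3}$$
After one step the iterates are therefore $Q_k=r+\gamma PV_k$, where
$$V_{k+1}=\mathcal UQ_k=\mathcal BV_k+\lambda\gamma W(V_{k+1}-V_k).$$

This is value iteration plus a term that responds to change. A signal that alternates in sign can pass through the first term with gain γ and through the second with gain $2\lambda\gamma$. The total exceeds one precisely when $\lambda>\lambda_c$.

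## 4 Results

Fix rational $\gamma\in(0,1)$ and $\lambda\in[0,1]$.

**Theorem 1.** *If $\lambda\le\lambda_c$, then λ is safe for every MDP. If $\lambda>\lambda_c$, one can compute from any Turing machine an MDP with discount γ such that:*

1. *if the machine is mortal, every trace parameter in $[0,1]$ is safe;*
2. *otherwise, no trace parameter in $[\lambda,1]$ is safe.*

*In particular, safety of λ for a given MDP is decidable if and only if $\lambda\le\lambda_c$.*

**Corollary 1.** *Suppose an algorithm returns a safe rational trace parameter for every MDP with discount γ. For every rational $\lambda\in(\lambda_c,1]$, there is an MDP for which all of $[0,1]$ is safe and the algorithm returns less than λ.*

Otherwise, comparing the output with λ would decide mortality.

The next result allows sampling, asynchronous visits and vanishing stepsizes.

**Theorem 2.** *Let $\gamma^2(1+\lambda^2)>1$. From any Turing machine one can compute an episodic MDP with discount γ, a start distribution, a rational initial table, a rational $\alpha>0$ and an integer $k_0$ with the following property. Run the online algorithm with stepsizes $\alpha_k=\alpha/(k+1)$ for $k=k_0,k_0+1,\dots$. With probability at least $0.99$, the tables stay bounded, converge to $Q^*$ if the machine halts on the empty tape, and have no limit if it does not.*

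These instances meet the visit, trajectory and stepsize conditions of [5, Section 5.3].

**Discussion.** In policy evaluation the operator is affine, so safety is a decidable question about a spectral radius. Theorem 1 shows that control has no decidable counterpart to this test. The obstruction is not one of numerical precision in λ, since the two cases differ on all of $[\lambda,1]$. At $\gamma=0.99$, undecidability holds for the exact iteration from $\lambda=0.0051$, and for the online algorithm from $\lambda=0.143$.

The results concern worst cases. The numbers of states and actions grow with the machine, and failure takes the form of bounded oscillation. The bad initial tables of Theorem 1 may be irrational, whereas Theorem 2 uses a computed rational one.

## 5 Analysis

We first show that an arbitrary small PL map can be added to the Bellman operator without changing the propagation of traces. We then encode machines as PL maps and prove the two theorems.

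### 5.1 Programming the operator

**Lemma 1.** *Consider a base MDP with states $1,\dots,n$, operators $\mathcal B_0,W_0$, and transition rows summing to at most a rational $\theta<1$. Let $F:\mathbb R^n\to\mathbb R^n$ be PL, with coordinates of size at most $\sigma=\gamma(1-\theta)/(6n^2)$. One can compute an MDP with states $0,\dots,n$ and stochastic rows such that, for $(\Delta V)_i=V(i)-V(0)$,*
$$\Delta\mathcal BV=\mathcal B_0\Delta V+F(\Delta V),\qquad \Delta WV=W_0\Delta V .$$

*Proof.* Write $F_i=A_i-C_i$ as in the definition of size, and put
$$G_0(s)=\sum_lC_l(s)+2n\sigma\|s\|_1,\qquad G_i=G_0+F_i .$$
Each $G_i$, $0\le i\le n$, is a maximum of affine functions with coefficients at most $3n\sigma$. Also $G_i(s)\ge n\sigma\|s\|_1-c$ for some constant $c$. Any affine function with constant term $-c$ and coefficients at most $n\sigma$ can therefore be appended to the maximum without changing it. By appending enough copies of a suitable one, we obtain
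$$G_i(s)=\max_{j\le J}(g_{ij}\cdot s+c_{ij}),\qquad \sum_jg_{ij}=0,$$
with the same $J$ for all $i$.

Extend the base MDP by $P_0(\cdot|0,a)=0$ and $r_0(0,a)=0$. The new actions are the pairs $(a,j)$. With $\nu=3n\sigma/\gamma$, set
$$r(i,(a,j))=r_0(i,a)+c_{ij},\qquad P(l\,|\,i,(a,j))=P_0(l|i,a)+\nu+g_{ijl}/\gamma\quad(l\ge1).$$
These probabilities are nonnegative and sum to at most $\theta+2n\nu=1$. Send the remaining mass to state $0$. For $s=\Delta V$,
$$(r+\gamma PV)(i,(a,j))=\gamma V(0)+\gamma\nu\sum_ls_l+(r_0+\gamma P_0s)(i,a)+g_{ij}\cdot s+c_{ij}.$$
Maximizing over $(a,j)$ and subtracting the case $i=0$ gives the first identity. Averaging $PV$ over $(a,j)$ gives the second, since the $g_{ij}$ cancel. ∎

In this MDP, for every λ and with $s=\Delta V$, equation (3) yields
$$\Delta(\mathcal SV-V)=(I-\lambda\gamma W_0)^{-1}\big(\mathcal B_0s+F(s)-s\big).\tag{4}$$
Moreover $\mathcal S(V+c\mathbf 1)=\mathcal SV+\beta c\mathbf 1$, where $\beta=\gamma(1-\lambda)/(1-\lambda\gamma)\in[0,1)$. Thus
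$$(\mathcal SV)(0)=\beta V(0)+\varphi(s)\tag{5}$$
for a Lipschitz function φ. Along the iteration, $V$ is therefore bounded when $s$ is, and converges when $s$ does.

All our base MDPs have the following form. One action has transition matrix $A$ and reward $0$. The other $J-1$ actions have transition matrix $A'$ and reward $-2C$. Then
$$W_0=\frac{A+(J-1)A'}{J},\qquad \mathcal B_0s=\gamma As,\tag{6}$$
where the second identity holds at each state whose successors all have $|s_l|\le C$.

### 5.2 Encoding machines

We use the standard Cantor encoding [7, 11]. A *stack machine* has a finite control and several stacks over $\{1,\dots,S\}$, with $S\ge2$. Depending on its control state and top symbols, it either stops, or changes state and replaces each top symbol by a word of length at most two. A Turing machine is such a machine with two stacks.

Let $B=2S+1$ and $\phi_\sigma(t)=(2\sigma-1+t)/B$. The intervals $\phi_\sigma[0,1]$ are disjoint and lie in $[1/B,1-1/B]$. For a finite word $w$, put $\phi_w=\phi_{w_1}\circ\phi_{w_2}\circ\cdots$. We code a finite stack $w$ by $\phi_w(1/2)$, an infinite stack by the limit of the codes of its prefixes, and a control state $q$ by the unit vector $e_q$.

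To an instruction that reads $(q,\sigma_1,\sigma_2,\dots)$ and does not stop, assign the box
$$\{z:\|z-e_q\|\le\tfrac13\}\times\prod_i\phi_{\sigma_i}[0,1].$$
Let $K$ be the union of these disjoint boxes. On each box define an affine map Φ. It sets the control part to the new unit vector, and applies $\phi_w\circ\phi_\sigma^{-1}$ to a stack whose top symbol σ is replaced by $w$. On codes, Φ performs one step of the machine. The codes of non-stopping configurations lie in the union $K_0$ of the smaller sets $\{e_q\}\times\prod_i\phi_{\sigma_i}[1/B,1-1/B]$, which is inside the interior of $K$.

**Lemma 2.** *If the machine stops from every configuration with infinite stacks, the Φ-orbits contained in $K$ have bounded length.*

*Proof.* For $t\in[0,1]$, define a finite or infinite word $w(t)$ as follows. It is $\sigma\,w(\phi_\sigma^{-1}t)$ if $t\in\phi_\sigma[0,1]$, and it is empty if there is no such σ. Along an infinite orbit in $K$, these words are never empty and evolve by the machine's rules. Padding the finite ones would give a non-stopping run with infinite stacks. So no infinite orbit exists. The sets of points whose orbits stay in $K$ for $n$ steps are compact and nested, hence eventually empty. ∎

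### 5.3 The exact iteration: proof of Theorem 1

The case $\lambda<\lambda_c$ is Lemma 2 of [5], and a small refinement covers equality. For every $Q$ there is a policy π with $\mathcal TQ-Q^*=\gamma P^\pi(Q-Q^*)$. Then
$$\mathcal R^*_\lambda Q-Q^*=\gamma(I-\lambda\gamma P^\mu)^{-1}(P^\pi-\lambda P^\mu)(Q-Q^*).$$
Since μ is uniform, $\|P^\pi-\lambda P^\mu\|\le1+\lambda-2\lambda/|\mathcal A|$. The resulting contraction factor is below one for all $\lambda\le\lambda_c$.

Now let $\lambda>\lambda_c$, and write ℓ for the trace parameter actually used. We build a loop in which a *gate* performs one machine step and emits a small pulse, and an *amplifier* restores the pulse's size. An arbitrary initial table may contain many overlapping pulses. A *clock* removes this interference by preventing the gate from opening twice in quick succession, whatever ℓ and $Q_0$ are.

**The gate.** Add to the Turing machine a third stack that is popped at every step and has no influence on the rest. This does not change mortality. Put $\chi=4/3$ on boxes where its top symbol is $1$, and $\chi=3/4$ on the others. Define
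$$\hat K=\{(u,u\xi):\tfrac14\le u\le4,\ \xi\in K\},\qquad \hat K_0=\{(u,u\xi):\tfrac12\le u\le2,\ \xi\in K_0\}.$$
The map $(u,u\xi)\mapsto\chi(\xi)\,u\,(1,\Phi\xi)$ is linear on each of the disjoint polytopes forming $\hat K$. Extend it to a PL map $\hat\Phi$ bounded by some $R\ge1$. Let ψ be a PL function with values in $[0,1]$, equal to $1$ on $\hat K_0$ and to $0$ outside $\hat K$.

For $y=(o,u,v)\in\mathbb R^d$ and $g\in\mathbb R$, put $t=\min(o,g)$ and
$$f(y,g)=\Big(\min\{\psi(u,v),(4t-2)_+\},\ [\hat\Phi(u,v)]_{2Rt_+}\Big)\in\mathbb R^d .$$
We call the first coordinate the *flag*. The definition gives three properties.

- **(F1)** $f=0$ unless $o>0$ and $g>0$.
- **(F2)** If the flag of $f$ is nonzero, then $u>0$, $\xi=v/u\in K$, and the rest of $f$ is $\chi(\xi)\,u\,(1,\Phi\xi)$.
- **(F3)** If $o,g\ge3/4$ and $(u,v)\in\hat K_0$, the flag of $f$ is $1$.

**The amplifier.** Choose a rational $\theta<1$ and an integer $J$ such that, with $w=1-2/J$,
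$$\rho:=\gamma\theta(1+2\lambda w)>1 .$$
Let $m$ be a large even integer and $M=m^3$. The base MDP has states $(i,l,\pm)$, for channels $i\le d$ and stages $0\le l\le M$, and $2N-1$ memory states, with $N$ defined below.

For $l\ge1$, the matrix $A$ moves $(i,l,\pm)$ to $(i,l-1,\pm)$, and $A'$ moves it to $(i,l-1,\mp)$, each with probability θ. All other entries are zero. Take $C=3^M$.

Suppose the two signs at stage $l-1$ carry opposite sequences $\pm x_k$ bounded by $C$. By (4) and (6), stage $l$ then carries $\pm p_\ell(D)x$, where $(Dx)_k=x_{k-1}$ and
$$p_\ell(D)=\gamma\theta\big((1+\ell w)D-\ell w\big).$$
The absolute coefficients of $p_\ell$ sum to at most $3$. Write $p_\ell(D)^m=\sum_jh_j(\ell)D^j$.

Fix a rational design value $\ell_0\in[\lambda,1]$. The even-indexed coefficients $h_j(\ell_0)$ are positive and sum to at least $\rho^m/2$. They satisfy $h_j<h_{m-j}$ for $j<m/2$. Let $N-1$ be the index of a largest one, and put $\eta=1/h_{N-1}(\ell_0)$. Then $N$ is odd and
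$$m/2+1\le N\le m+1,\qquad 3^{-m}\le\eta\le2(m+1)\rho^{-m}.\tag{7}$$

**The clock.** Let $z^*_k=\eta$ for $k\equiv1\pmod N$ and $z^*_k=0$ otherwise. Put $c^*=p_{\ell_0}(D)^Mz^*$. For large $m$, this periodic sequence is far from its shifts:
$$\max_k|c^*_k-c^*_{k-t}|\ge2\eta^{-2N}\qquad(0<t<N).\tag{8}$$
To see this, take the primitive $N$-th root of unity $\zeta=-e^{i\pi/N}$. Then $|p_{\ell_0}(\zeta)|\ge\rho-2\pi/N$, so
$$\Big|\sum_{k=1}^N(c^*_k-c^*_{k-t})\zeta^k\Big|=\eta\,|1-\zeta^t|\,|p_{\ell_0}(\zeta)|^M\ge\frac{4\eta}{N}\Big(\rho-\frac{2\pi}N\Big)^{m^3}.$$
By (7), this grows exponentially in $m^3$, while $2N\eta^{-2N}=e^{O(m^2)}$.

**Closing the loop.** Let $y\in\mathbb R^d$ collect the $+$ coordinates at stage $m$. Let $c=b^0$ be the $+$ coordinate of the flag channel at stage $M$, and let $b^1,\dots,b^{2N-1}$ be the memory coordinates. Put
$$g=1-\max_{0\le j<2N}|b^j-\eta^jc^*_{-j}| .$$
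Define $F$ to be $\pm\eta f(y,g)$ at stage $0$, $\eta b^{j-1}$ at memory state $j$, and $0$ elsewhere.

The sequence $c^*$ enters only through constant terms, so $F$ has size $O(\eta)$. There are $O(m^3)$ states. By (7), we can compute an $m$, independent of $\ell_0$, for which Lemma 1 applies, (8) holds and $\eta R\le1$. Take the MDP given by that lemma.

Let $\ell\in[0,1]$ and $Q_0$ be arbitrary. From time $2$ on, stage $0$ carries $\pm z_k$ with $\|z_k\|\le1$. By induction, from time $l+2$ on, stage $l$ carries opposite sequences bounded by $3^l$. Hence, for $k\ge k_1:=M+2N+2$,
$$z_{k+1}=\eta f(y_k,g_k),\qquad y_k=\sum_{j=0}^mh_j(\ell)z_{k-j},\qquad b^j_k=\eta^jc_{k-j}.\tag{9}$$

Call $k$ *open* if $g_k>0$. While (9) holds, open times are at least $N$ apart. Indeed, suppose $k$ and $k+t$ are open with $0<t<N$. For each $0\le j<N$, the number $c_{k-j}$ is then at distance less than $\eta^{-2N}$ from both $c^*_{-j}$ and $c^*_{-j-t}$. This contradicts (8).

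**Mortal machines.** Suppose $z_{k+1}\ne0$ with $k>k_1+m$. By (F1), $k$ is open and $y_k$ has a nonzero flag. The vector $y_k$ combines the pulses $z_{k'+1}$ with $k-m-1\le k'<k$. Since $k$ is open and $m+1<2N$, at most one of these $k'$ is open. So $y_k$ is a nonzero multiple of a single pulse $z_{k'+1}$, whose flag is nonzero. By (F2), the points $\xi=v/u$ at these two times satisfy
$$\xi_{k'}\in K,\qquad \xi_k=\Phi\xi_{k'} .$$

Repeating the argument backward from $k'$ produces a Φ-orbit in $K$ whose length tends to infinity with $k$. By Lemma 2, $z_k=0$ for all large $k$. Then $\Delta V_k$ is eventually zero, and $Q_k$ converges by (5). Its limit is a fixed point of (1), so it is $Q^*$. Thus every $\ell\in[0,1]$ is safe.

**Other machines.** Let $\ell\in[0,1]$ satisfy $|\ell-\ell_0|\le\delta:=3^{-M}/(4M)$. For $l\le M$, the coefficient vectors of $p_\ell^l$ and $p_{\ell_0}^l$ differ in $\ell_1$-norm by at most $2l3^{l-1}\delta\le1/4$. Consequently
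$$\kappa:=\eta h_{N-1}(\ell)\in[\tfrac34,\tfrac54],\qquad \|p_\ell(D)^Mz^*-c^*\|\le\tfrac14 .$$

Set $u_0=\kappa$ and $u_{n+1}=\kappa\chi_nu_n$, where $\chi_n=4/3$ if $u_n\le1$ and $\chi_n=3/4$ otherwise. Then $u_n\in[1/2,2]$ for all $n$. Take a non-halting configuration and fill its third stack so as to produce these $\chi_n$. Let $\xi_0,\xi_1,\dots\in K_0$ be the codes of the run.

Let $s_0$ be the content that the stages and memory would have at time $0$ after the past input $z_k=z^*_k\,(1,1,\xi_0)$, $k\le0$. Start from $Q_0=r+\gamma PV_0$ with $V_0=(0,s_0)$, so that (9) holds from time $0$. We claim that
$$y_{nN}=(\kappa,u_n,u_n\xi_n),\qquad g_{nN}\ge3/4\qquad(n\ge0).$$
This is true for $n=0$. If it is true up to $n$, then (F2) and (F3) give
$$z_{nN+1}=\eta\,(1,\ \chi_nu_n,\ \chi_nu_n\xi_{n+1}),$$
and none of the $N-1$ times after $nN$ is open. The flag input thus continues to equal $z^*$, and the claim follows for $n+1$.

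The flag input never converges. Since $V_{k+1}=\mathcal UQ_k$, neither does $Q_k$. Hence ℓ is not safe.

Finally, let $\ell_0$ range over a finite δ-net of $[\lambda,1]$ and take the disjoint union of the resulting MDPs. Their numbers of actions can be made equal by replicating all actions of each component equally often. The union has properties 1 and 2, and undecidability follows from Hooper's theorem. ∎

### 5.4 The online algorithm: proof of Theorem 2

Small stepsizes smooth out alternating signals, so here we store data in rotations. We first find a neutral rotation in the mean dynamics. We then compute with it, and finally control the sampling error.

**Lemma 3.** *If $\gamma^2(1+\lambda^2)>1$, there are rational matrices $A,W_0$ with positive entries and row sums below one, and a rational basis, in which*
$$\Lambda:=(I-\lambda\gamma W_0)^{-1}(\gamma A-I)=\begin{pmatrix}\begin{smallmatrix}0&-\omega\\ \omega&0\end{smallmatrix}&0\\ *&H\end{pmatrix}$$
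*and all eigenvalues of $H$ have negative real part.*

*Proof.* On the unit circle, $\arg(1-\gamma\zeta)$ ranges over $[-\arcsin\gamma,\arcsin\gamma]$. The hypothesis says that $\arcsin\gamma+\arcsin\lambda\gamma>\pi/2$. So there are roots of unity $\zeta,\zeta'$ with
$$\operatorname{Re}\frac{\gamma\zeta-1}{1-\lambda\gamma\zeta'}>0 .$$
This quotient is an eigenvalue of Λ when $A$ and $W_0$ are suitable powers of one cyclic permutation matrix. A small perturbation makes their entries positive and their row sums less than one, and keeps an eigenvalue in the right half-plane.

Now scale both matrices toward zero, where $\Lambda=-I$. At some positive scale, the largest real part of an eigenvalue is zero. Since Λ is invertible, it has eigenvalues $\pm i\omega\neq0$ there. The real and imaginary parts of a left eigenvector give the block form, with the spectrum of $H$ in the closed left half-plane.

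Subtract a small positive multiple of $I$ from $H$. Round $W_0$, the basis and the blocks to nearby rationals, and redefine $A=(I+(I-\lambda\gamma W_0)\Lambda)/\gamma$. The strict inequalities on $A$ and $W_0$ persist. ∎

**Lemma 4.** *From a Turing machine one can compute a PL map $G:\mathbb C^n\to\mathbb C^n$ with $G(0)=0$, a rational point $a_0$, and $\delta,R>0$ with the following property. For every real Ω, every solution of*
$$a'=i\Omega a+G(a)+\varepsilon(\tau),\qquad a(0)=a_0,\qquad\|\varepsilon(\tau)\|\le\delta e^{-4\tau},$$
*is bounded by $R$. It tends to $0$ if the machine halts on the empty tape, and has no limit otherwise.*

*Proof.* We omit the disturbance from displayed equations. For $z\in\mathbb C$ we have $0\le\operatorname{Re}(\bar z[z]_t)\le|z|^2$, and $[z]_t=z$ when $|z|\le t$. The PL function
$$\mathrm{lo}_t(z)=\min\big\{1,\ (4-3\max(|\operatorname{Re}z|,|\operatorname{Im}z|)/t)_+\big\}$$
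equals $1$ for $|z|\le t$ and $0$ for $|z|\ge2t$.

*A slowing clock.* With indices modulo $3$, let
$$c_j'=i\Omega c_j+4[c_j]_{\mathrm{lo}_{1/4}(c_{j+1})}-3c_j,\qquad g_j=\min_{l\ne j}\mathrm{lo}_{10^{-4}}(c_l).$$
Start at $(1,3^{-L_0},1)$, with an integer $L_0\ge40$, and put $\delta=3^{-L_0}/20$.

The disturbance changes the rate $(\log|c_j|)'$ by less than $0.1$. Indeed, as long as this holds, $|c_j|\ge3^{-L_0}e^{-3.1\tau}$, and so $\|\varepsilon\|/|c_j|\le0.05$. The rate therefore has these properties:

- It always lies in $[-3.1,1.1]$, and it is negative when $|c_j|=2$. In particular $|c_j|\le2$.
- It is at least $0.9$ when $|c_{j+1}|\le1/4$ and $|c_j|\le1$.
- It is at most $-2.9$ when $|c_{j+1}|\ge1/2$.

Say that a *$j$-phase of depth $L\ge40$* starts at $\tau_0$ if $|c_j|=1$ and $|c_{j+1}|\le e^{-L}$ at that time. Let $\tau_1$ be the first later time with $|c_{j+1}|=1/4$. Until then, $|c_j|\ge1$ and $|c_{j+2}|\le2e^{-2.9(\tau-\tau_0)}$. So $c_{j+1}$ grows at rate at least $0.9$ after $\tau_0+1$, and
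$$(L-1.4)/1.1\le\tau_1-\tau_0<\infty .$$
It keeps growing and reaches modulus $1$ at a time $\tau_2\le\tau_1+2$, because throughout $[\tau_1,\tau_1+2]$
$$|c_{j+2}|\le2e^{2.2-2.9(L-1.4)/1.1}\le e^{-2L}.$$
A $(j+1)$-phase of depth $2L$ thus starts at $\tau_2$.

On $[\tau_0,\tau_2]$ we have $|c_j|\ge e^{-6.2}$, so $g_l=0$ for $l\ne j$. On $[\tau_0+4,\tau_0+4+L/2]$ the other two moduli are below $10^{-4}$, so $g_j=1$.

*Two registers.* Simulate the Turing machine by a stack machine that starts with one bottom marker on each stack, never empties a stack and never stops. Let it enter an absorbing control state `halt` exactly when the Turing machine halts.

Let $\xi_k$ be its codes and $X_k=(1,\xi_k)$. Then $X_{k+1}=T_kX_k$, where $T_k$ is the matrix of the relevant affine branch of Φ. We have
$$\|T_{k-1}\cdots T_j\|\le3B^j\qquad(k\ge j).\tag{10}$$
Indeed, a stack has at most $j+1$ symbols at step $j$ and at least one at step $k$. On its coordinate the composite map therefore has slope at most $B^j$, and it sends some point of $[0,1]$ into $[0,1]$.

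The compact sets $\{e^{i\vartheta}(1,\xi):\vartheta\in\mathbb R,\ \xi\text{ in a given box}\}$ are disjoint. Let Ψ be a PL map that equals the corresponding complex-linear branch within some distance $\rho$ of each. Shrink ρ so that $\rho\|T\|\le1/8$ for every branch matrix $T$. Start from $x=y=X_0$ and let
$$y'=i\Omega y+[\Psi(x)-y]_{4g_1},\qquad x'=i\Omega x+[y-x]_{4g_2}.$$
Write $\tilde x=e^{-i\Omega\tau}x$ and $\tilde y=e^{-i\Omega\tau}y$.

Cycle $k\ge0$ consists of a 1-phase, a 2-phase and a 3-phase. It starts no earlier than $kL_0$, and its phases have depth at least $(k+1)L_0$. Put $\varepsilon_k=e^{-(k+1)L_0/2}$, which bounds the integral of the disturbance over the cycle. Constants in $O(\cdot)$ below depend only on the machine.

Suppose $\tilde x$ and $\tilde y$ start cycle $k$ within $\rho/2$ of $X_k$, and let $\tilde x_k$ be the starting value of $\tilde x$. During the 1-phase, $\tilde x$ moves by at most $\varepsilon_k$, so $\Psi(x)=T_kx$ if $L_0$ is large. Each coordinate $u$ of $T_kx-y$ starts with $|u|\le2$ and obeys
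$$u'=i\Omega u-[u]_{4g_1}+O(\|\varepsilon\|).$$
Apart from the disturbance, $|u|$ never increases, and it decays at unit rate while $g_1=1$. The phase therefore ends with $\tilde y=T_k\tilde x_k+O(\varepsilon_k)$.

The 2-phase copies $y$ to $x$ in the same way, and the 3-phase moves both by at most $\varepsilon_k$. Both registers thus end the cycle at $T_k\tilde x_k+O(\varepsilon_k)$. By (10), their distance from $X_{k+1}$ is
$$O\Big(\sum_{j\ge0}B^{j+1}\varepsilon_j\Big).$$
This is below $\rho/2$ for a large computable $L_0$, which closes the induction. The same estimates show that the `halt` coordinate of $\tilde x$ stays within $1/4$ of its correct value during every cycle in which that value does not change.

*Shutting down.* Add a variable $z$, with $z(0)=1$ and
$$z'=i\Omega z-[z]_{2\max\{1-\mathrm{lo}_{1/4}(x_{\rm halt}),\ \mathrm{lo}_{1/4}(z)\}} .$$
Write the previous equations as $b'=i\Omega b+G_1(b)$, where $b=(c,x,y)$. The run above satisfies $\|b\|\le4$. Let $R_0$ bound $\|G_1(b)+b\|$ on $\|b\|\le5$, and replace $G_1$ by
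$$[G_1(b)+b]_{R_0(1-\mathrm{lo}_{1/16}(z))}-b .$$
This leaves the run unchanged while $|z|\ge1/8$, and equals $-b$ when $|z|\le1/16$. The complete field $G$ vanishes at $0$. In all cases $|z|\le1+\delta$ and $|b_i|'\le\sqrt2R_0+\delta-|b_i|$, which gives the bound $R$.

If the machine never halts, $|z|$ stays within δ of $1$ and the clock runs forever, so there is no limit. If it halts, $|z|$ must reach $1/8$. Otherwise the simulation would remain valid, $|x_{\rm halt}|$ would eventually stay above $1/2$, and $z$ would tend to zero. Once $|z|\le1/8$, the term $\mathrm{lo}_{1/4}(z)$ keeps it decaying. Then $z\to0$, and so $b\to0$. ∎

**Mean dynamics.** Realize the matrices of Lemma 3 as in (6), with $A'=(JW_0-A)/(J-1)$ and $J$ large. Take $n$ disjoint copies as the base MDP. In the basis of Lemma 3, a vector $s$ has coordinates $(a,a^\perp)$, where $a\in\mathbb C^n$ collects the rotating pairs.

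Define $F$ by requiring $(I-\lambda\gamma W_0)^{-1}F(s)$ to have coordinates $(\eta G(a),0)$. Choose a rational $\eta\in(0,1/12]$ small enough for Lemma 1, and take the resulting MDP. Consider
$$\dot V=\mathcal SV-V+\text{error},\qquad\|\text{error}\|\le\delta'e^{-t/3},\tag{11}$$
started with $a=a_0$, $a^\perp=0$ and value $0$ at state $0$. By (4), while $\|s\|\le C$ we have, up to the error,
$$\dot a=i\omega a+\eta G(a),\qquad \dot a^\perp=Ha^\perp+(\text{a linear function of }a).$$

For small $\delta'$, the first equation in the time $\tau=\eta t$ is that of Lemma 4. So $\|a\|\le R$, and stability of $H$ gives a bound on $s$ that does not depend on $C$. Choose $C$ above this bound. By (5), $\|V\|$ is then bounded by a computable $R_1$. These bounds also hold on finite time intervals, since a solution can be continued with zero error.

If the machine halts, then $s\to0$. By (4) and (5), $V$ tends to a fixed point of $\mathcal S$, which is $V^*$. Otherwise $V$ has no limit.

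**Episodes.** Carry out the construction with a rational $\gamma_1<\gamma$ that still satisfies the hypothesis. Then use discount γ and let each transition end the episode with probability $1-\gamma_1/\gamma$. The operators depend only on the product of discount and transition kernel, so they are unchanged. Episode lengths are geometric.

Start episodes at a uniform state. The expected numbers of visits to the states are positive rationals. Replace each state by a proportional number of identical copies, entered with equal probabilities. All state-action pairs now have the same expected number of visits per episode, which we denote by $1/\alpha$.

Equations (2) and (3) remain true with $V$ indexed by the original states, provided $\mathcal U$ is followed by averaging over copies. This map is still Lipschitz.

**Sampling error.** Let $V_{k_0}$ be the initial point of (11), and let $Q_{k_0}=r+\gamma PV_{k_0}$. We argue up to and including the first $k$ with $\|Q_k\|>\|r\|+R_1+1$. Constants below are computable and independent of $k_0$.

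If the table were frozen during episode $k$, its expected update would be $(\mathcal R^*_\lambda Q_k-Q_k)/(k+1)$, by the Markov property. Hence
$$Q_{k+1}=Q_k+\frac{\mathcal R^*_\lambda Q_k-Q_k+w_k}{k+1}+u_k .$$
Here the $w_k$ are martingale differences with bounded conditional second moments, and $u_k$ is the effect of updating within the episode.

Traces are bounded by $1/(1-\lambda\gamma)$. In an episode of length $T\le k^{1/4}$, the table therefore drifts by $O(T/k)$, and $\|u_k\|=O(T^2/k^2)=O(k^{-3/2})$. All episodes satisfy this length bound with probability tending to one as $k_0\to\infty$.

Doob's inequality on dyadic blocks shows that, with probability $1-O(k_0^{-1/3})$,
$$\Big\|\sum_{j=k_0}^{k-1}w_j\Big\|\le k^{2/3}\quad\text{for all }k .$$
Choose $k_0$ so that both events hold with probability at least $0.99$, and work on their intersection.

Define
$$V_{k+1}=V_k+\frac{\mathcal UQ_k-V_k}{k+1},\qquad E_k=Q_k-r-\gamma PV_k .$$
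By (2),
$$(k+1)E_{k+1}=kE_k+w_k+(k+1)u_k .$$
Since $E_{k_0}=0$, we get $\|E_k\|\le2k^{-1/3}$ for large $k_0$. By (3), $\mathcal UQ_k=\mathcal SV_k+O(k^{-1/3})$.

Each $V_k$ is an average of $V_{k_0}$ and the earlier $\mathcal UQ_j$. It is therefore bounded and moves by $O(1/k)$ per episode. Interpolate the $V_k$ linearly at the times
$$t_k=\sum_{j=k_0}^{k-1}\frac1{j+1}\le\log(k/k_0).$$
The interpolation solves $\dot V=\mathcal SV-V$ with error $O(k^{-1/3})=O(k_0^{-1/3}e^{-t/3})$. For a large computable $k_0$, this is (11). Thus $\|V_k\|\le R_1$, and the stopping level for $\|Q_k\|$ is never exceeded.

If the machine halts, then $V_k\to V^*$ and $E_k\to0$, so $Q_k\to Q^*$. If it does not halt, $Q_k$ cannot converge, because the averages $V_k$ would converge too. None of the constants depends on the running time of the machine. ∎

## 6 Related Work

### 6.1 Off-policy control

The operator, the online algorithm and the bound $\lambda_c$ are from Harutyunyan et al. [5]. Munos et al. [12] regard that bound as very conservative, and obtain safety by truncating importance ratios. Kozuno et al. [8] give an MDP on which the exact iteration oscillates at $\lambda=1$ under a fixed behavior policy. This is the closest negative result we know. Ok et al. [13] enlarge the guaranteed range by truncating the return, and recover $\lambda_c$ as the truncation is removed.

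These works supply sufficient conditions or individual failures. Theorem 1 shows that failures begin immediately above $\lambda_c$, even with uniform behavior, and that no decidable condition characterizes them.

### 6.2 Undecidability in dynamical systems

Blondel et al. [2] use Hooper's theorem to prove that global convergence is undecidable for saturated linear systems and for continuous piecewise affine maps. We borrow that strategy, along with the encodings of Moore [11] and Koiran et al. [7]. Their results do not directly apply to (1), which has a unique fixed point and is built from a monotone contraction and the same MDP's transition kernel. Such structure can matter: Varonka and Watanabe [15] prove decidability of several reachability problems for Bellman operators. Lemma 1 and the amplifier and clock of Section 5.3 are what carry undecidability down to $\lambda_c$, for all initial tables and whole intervals of trace parameters.

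Copying between two registers under an alternating clock is Branicky's idea [3]. Graça et al. [4] give simulations by differential equations that tolerate perturbations. Our slowing clock is modeled on the three-species cycle of May and Leonard [10], and the passage from samples to a differential equation follows the method of Ljung [9].

Among learning rules, Andrade et al. [1] prove Turing completeness of continuous-time replicator dynamics, and simulate computations of bounded length with its discretization. Theorem 2 treats a sampled, discrete algorithm over an infinite run. This is possible because harmonic stepsizes make the noise decay exponentially on the time scale of the mean dynamics.

## 7 Conclusion

The bound $\frac{1-\gamma}{2\gamma}$ for naive Q(λ) comes from a short contraction argument, yet it marks exactly where convergence of the operator iteration becomes undecidable. Above it, an MDP for which every trace parameter is safe cannot in general be told apart from one for which all larger parameters fail. Sampling and vanishing stepsizes do not remove the undecidability once $\lambda>\sqrt{1-\gamma^2}/\gamma$. We have not settled the online algorithm between these two thresholds, nor the case of behavior policies that follow the greedy one.
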